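# Sharp limits of sign-constrained bases under overlapping partial shape constraints in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape constraints on regression coefficient functions are often imposed by restricting the signs of the coefficients in a basis expansion. Han, Park and Kim showed that I- and C-splines retain the unconstrained rate under partial monotonicity or convexity, and proposed combining constraints on overlapping sub-intervals. We ask how accurate any sign-constrained basis can then be. The basis has $N$ elements, does not depend on the data, and must give fits that satisfy the constraints exactly on open sub-intervals. Accuracy is the worst-case $L^2$ approximation error over the admissible part of a Sobolev ball of integer order $q\ge3$, assumed to contain a non-affine function. For one positivity and one convexity constraint that overlap, the best error has order $N^{-5/2}$, whatever $q$ is. Apart from its mirror image, every other pair of constraints allows $N^{-q}$. For arbitrary finite lists of sign, monotonicity and curvature constraints, we identify the only configuration that causes such saturation. Lists involving two consecutive derivatives have order $N^{-q}$ or $N^{-q/2}$, according to an explicit criterion, while sign and curvature constraints can produce $N^{-q/\kappa}$ for every integer $\kappa\ge2$. We also bound what additional linear side conditions can repair. These results concern the size of the basis and are not minimax risk bounds.

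## 1 Introduction

Function-on-scalar regression describes how covariate effects on a longitudinal outcome change over time. The model is
$$Y_i(t)=\sum_{j=1}^p\beta_j(t)X_{i,j}+\varepsilon_i(t)\qquad(t\in[0,1]),\tag{1.1}$$
for subjects $i=1,\dots,n$ observed at times $T_{i,1},\dots,T_{i,L_i}$. Han, Park and Kim [8] developed inference for this model when the shape of $\beta_j$ is prescribed only on sub-intervals. Their spline estimator uses I-splines [17] and C-splines [14], which turn monotonicity and convexity into sign restrictions on coefficients. For splines of order $q$ with $K_n$ knots, they obtain under regularity conditions
$$\|\hat\beta_j-\beta_j\|_{L^2}^2=O_P\big(K_n/n+K_n^{-2q}\big).\tag{1.2}$$
They also propose placing several constraints on one coefficient function, on sub-intervals that may overlap.

Our motivating example is a treatment effect that builds up, stays level, wears off, and is never harmful. This shape joins features of the two clinical trials analyzed in [8], and it takes three partial constraints to describe. Is there a basis that encodes it by coefficient signs and keeps the bias term in (1.2)? We show that there is none: the best basis achieves exactly half the exponent, although any two of the three constraints cost nothing.

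The closest earlier result is due to de Boor and Daniel [3], who showed that splines with nonnegative B-spline coefficients may approximate nonnegative functions only to second order. Related estimators are analyzed in [13]. Those results concern one particular basis. Shape-preserving and constrained widths [12, 4] optimize over all subspaces, but they allow every admissible element of the subspace, however hard that set is to describe. Conic optimization [15, 5] offers an alternative to coefficient restrictions such as the Bernstein conditions of [7]. We know of no earlier lower bound showing that combining constraints causes a loss for every sign-constrained basis.

This article makes three contributions. First, overlapping positivity and convexity limit every basis to the order $N^{-5/2}$, even for quadratic coefficient functions, and this is the only mechanism of saturation in any finite list. Second, we determine the exact order for all lists of sign and monotonicity constraints and for all lists of monotonicity and curvature constraints. Third, we construct lists with exact order $N^{-q/\kappa}$, the order of a problem in $\kappa$ variables.

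Section 2 states the results, Section 3 applies them, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem setup

A *list* is a finite set of constraints
$$\sigma f^{(k)}\ge0\ \text{ on }\mathcal I,$$
where $\mathcal I\subset(0,1)$ is an open interval, $k\in\{0,1,2\}$ is the *order*, and $\sigma=\pm1$. Derivatives are distributional. A function in $L^2[0,1]$ is *admissible* if it satisfies the list. The *breakpoints* are $0$, $1$ and the endpoints of the intervals. The *cells* are the open intervals between consecutive breakpoints, and a cell *carries* the constraints whose intervals contain it.

We write $\|\cdot\|$ and $\operatorname{dist}$ for the $L^2$ norm and distance. Fix an integer $q\ge3$; the I- and C-splines of [8] correspond to $q=3$ and $q=4$. Let $\mathcal F$ be the set of admissible $f$ with $\|f\|_{W^q}^2=\sum_{j\le q}\|f^{(j)}\|^2\le1$. We assume throughout that $\mathcal F$ contains a non-affine function. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on the list and $q$.

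A *sieve of size $N$ and excess $m$* is a set of admissible functions of the form
$$\mathcal K=\Big\{\sum_{i=1}^Nc_i\phi_i:\ \mathbf c\ge0,\ \mathbf A\mathbf c=0\Big\},\qquad\phi_i\in L^2,\quad\mathbf A\in\mathbb R^{m\times N}.$$
The case $m=0$ is a *sign-constrained basis*. The $\phi_i$ need not be splines, continuous, or linearly independent. A free coefficient counts as two terms, and a side inequality becomes an equation through a term with $\phi_i=0$.

A system of $R$ homogeneous inequalities of rank $R-m$ on $K$ coefficients has this form with $N\le R+2K$: use the slacks and the kernel coordinates as new coefficients. Excess zero therefore covers every constraint matrix of full row rank, in any basis. Define
$$e_{N,m}=\inf_{\mathcal K}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,\mathcal K),\qquad e_N=e_{N,0}.$$

**Proposition 2.1.1.** *For all $N\ge1$ and $m\ge0$, we have $e_{N,m}\ge cN^{-q}$. Every sieve of size $N$ and excess $m$ is generated, as a cone, by at most $N^{m+1}$ admissible functions. Hence $e_{N,m}\ge e_{N^{m+1}}$.*

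To connect $e_{N,m}$ with (1.1), we use the following conditions.

- (A1) Subjects are independent and the $L_i$ are fixed. The visit times are independent of $(\mathbf X_i,\varepsilon_i)$ and have densities bounded by $C_0$.
- (A2) $\mathrm E|\mathbf X_i|^2\le C_0$, $\mathrm E(\varepsilon_i(t)\mid\mathbf X_i)=0$ and $\mathrm E(\varepsilon_i(t)^2\mid\mathbf X_i)\le C_0$.

Put $\|\mathbf b\|_n^2=n^{-1}\sum_iL_i^{-1}\sum_\ell\{\mathbf X_i^\top\mathbf b(T_{i,\ell})\}^2$.

**Proposition 2.1.2.** *Let $\mathcal K_1,\dots,\mathcal K_p$ be nonrandom sieves of size $N$. Every estimator with $\hat\beta_j\in\mathcal K_j$ satisfies $\|\hat\beta_j-\beta_j\|\ge\operatorname{dist}(\beta_j,\mathcal K_j)$. Under (A1)–(A2), the least squares estimator over these sieves, with weights $1/L_i$, satisfies*
$$\mathrm E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_n^2\le C_0\,\frac{pN}n+C_0^2\sum_j\operatorname{dist}(\beta_j,\mathcal K_j)^2 .$$

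Thus $e_{N,m}^2$ plays the role of the bias term in (1.2).

### 2.2 Saturation: Partial positivity with partial convexity

**Theorem 2.2.1.** *Let the list be "$f\ge0$ on $\mathcal I_1$ and $f$ convex on $\mathcal I_2$", where $\mathcal I_1\cap\mathcal I_2\ne\emptyset$.*

*(a) We have $e_N\asymp N^{-5/2}$.*

*(b) For any $m$ and any sequence of sieves $\mathcal K_N$ of size $N$ and excess $m$, there is a fixed quadratic $f(t)=(t-a)^2$ with $\operatorname{dist}(f,\mathcal K_N)\ge cN^{-5(m+1)/2}$ for infinitely many $N$.*

*(c) If $\mathcal I_1=\mathcal I_2=(0,1)$, then for every $\eta>0$ there is $m=m(q,\eta)$ with $e_{N,m}=O(N^{-q+\eta})$.*

The reason for the lower bound is that a nonnegative convex function splits into a falling and a rising part. If a basis approximates $(t-a)^2$, its rising parts must approximate $(t-a)_+^2$, which has a singularity at an unknown location.

We say that a list has a *valley* if, for some sign $\sigma$, a cell carries both $\sigma f\ge0$ and $\sigma f''\ge0$, and some $f\in\mathcal F$ is not monotone on that cell.

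**Theorem 2.2.2.** *Consider an arbitrary list.*

*(a) If it has a valley, then $e_{N,m}\ge cN^{-5(m+1)/2}$ for all $N$ and $m$.*

*(b) If it has no valley, there is $m_0$, depending only on the number of cells, such that $e_{N,m_0}\asymp N^{-q}$. In particular, $e_N\le CN^{-q/(m_0+1)}$.*

*Remark 1.* The exponent of $e_N$ stays bounded as $q$ grows precisely when there is a valley for every $q$. In the presence of a valley, the order $N^{-q}$ requires excess at least $2q/5-1$.

### 2.3 Exact rates: Constraints of two consecutive orders

Suppose the list uses only the orders $k$ and $k+1$, where $k\in\{0,1\}$. A *block* is a connected component of the union of the intervals of order $k+1$. We call the list *linked* if some block contains points $a<b$, neither of them a breakpoint, such that:

1. a function with $f^{(k)}=1_{(a,b)}$ or $f^{(k)}=-1_{(a,b)}$ is admissible;
2. intervals of order $k$ meet the block both to the left of $a$ and to the right of $b$.

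**Theorem 2.3.1.** *For a list that uses only two consecutive orders,*
$$e_N\asymp\begin{cases}N^{-q/2}&\text{if the list is linked},\\ N^{-q}&\text{otherwise.}\end{cases}$$

**Corollary 2.3.2.** *For a list of at most two constraints, $e_N\asymp N^{-q}$, except for the lists of Theorem 2.2.1 and their images under $f\mapsto-f$.*

### 2.4 Exact rates: Oscillating shapes

For $\kappa\ge2$, identify the time domain affinely with $(-1/4,\kappa+1/4)$. The *wave with $\kappa$ arches* is the list
$$(-1)^jf\le0\ \text{ on }(j-1,j),\qquad(-1)^jf\ \text{ convex on }(j-5/4,\,j+1/4),$$
for $j=0,\dots,\kappa+1$, with all intervals intersected with the domain. It describes an effect that crosses zero linearly at prescribed times. It has no valley.

**Theorem 2.4.1.** *For the wave with $\kappa$ arches, $e_N\asymp N^{-q/\kappa}$. More generally, $e_{N,m}\ge cN^{-q(m+1)/\kappa}$ for every $m$, and this order is attained whenever $m+1$ divides $\kappa$. Consequently $e_{N,m}\asymp N^{-q}$ if and only if $m\ge\kappa-1$.*

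## 3 Applications

Suppose $e_N\ge cN^{-\gamma}$. By Proposition 2.1.2, a sign-constrained estimator that attains the error $n^{-q/(2q+1)}$ uniformly over $\mathcal F$ needs at least a constant multiple of $n^{q/\{\gamma(2q+1)\}}$ terms.

| Shape | Order of $e_N$ | Terms needed |
|---|---|---|
| Decreasing, then increasing | $N^{-q}$ | $n^{1/(2q+1)}$ |
| Decreasing, then constant | $N^{-q}$ | $n^{1/(2q+1)}$ |
| Nonpositive; decreasing, constant, then increasing | $N^{-q/2}$ | $n^{2/(2q+1)}$ |
| Nonnegative and convex | $N^{-5/2}$ | $n^{2q/(10q+5)}$ |
| Wave with $\kappa$ arches | $N^{-q/\kappa}$ | $n^{\kappa/(2q+1)}$ |

The first two rows are the shapes found in the cervical dystonia and schizophrenia analyses of [8]. The third is our motivating example. Over 16 weeks it may be written as $\beta\le0$ on $(0,16)$, decreasing on $(0,8)$ and increasing on $(4,16)$. This list is linked because $-1_{(2,12)}$ is admissible. The fourth row is the convex bathtub shape. In the last row, more basis functions than subjects are eventually needed once $\kappa>2q+1$.

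## 4 Discussion

Coefficient signs alone cannot carry the bound (1.2) over to general combinations of partial constraints, whatever basis is used. Without a valley, a fixed number of side conditions restores the approximation order at every smoothness. With a valley, that number must grow with the smoothness.

The results do not contradict [8]. There, positivity is imposed by an additional inequality for each knot. Stacked on convexity, this gives an excess that grows with $N$, and it does not enforce the constraint between knots. Our bounds also do not cover data-dependent bases or nonpolyhedral constraints, and the lower bounds in Theorems 2.3.1 and 2.4.1 are worst-case statements over $\mathcal F$.

Two questions remain open. We have not determined the exact exponent for every list that contains both sign and curvature constraints. Nor do we know whether the exponent $5(m+1)/2$ for a valley is attainable when $m\ge1$ and $q$ is large.

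## Supplementary Material

### A. Preliminaries

**Proof of Proposition 2.1.1.** We use the classical identity behind Kolmogorov width bounds [16]. If $u_1,\dots,u_M$ are orthonormal and $V$ is a subspace, then
$$\sum_i\operatorname{dist}(u_i,V)^2\ge M-\dim V.\tag{A.1}$$
Take a non-affine $f\in\mathcal F\subset C^2$ and a closed interval on which $f,f',f''$ have no zeros. Then $f/2+u\in\mathcal F$ for every $u$ supported there with $\|u\|_{W^q}\le c$. There are $2N+2$ such bumps $u$ with disjoint supports and $\|u\|\asymp N^{-q}$. Applying (A.1) with $V=\operatorname{span}(\mathcal K,f)$ gives the first claim.

The pointed cone $\{\mathbf c\ge0:\mathbf A\mathbf c=0\}$ is generated by its extreme rays. The columns of $\mathbf A$ on the support of such a ray have a one-dimensional kernel. The support therefore has at most $m+1$ elements and determines the ray. There are at most $N^{m+1}$ such supports. ∎

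**Proof of Proposition 2.1.2.** The first claim is immediate. View fits and errors as vectors with the inner product of $\|\cdot\|_n$. Let $\Pi$ project onto the span of the fits, which has dimension at most $pN$. For every feasible $\mathbf b$, the projection inequality for convex sets gives
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_n^2\le\|\mathbf b-\boldsymbol\beta\|_n^2+2\langle\varepsilon,\widehat{\boldsymbol\beta}-\mathbf b\rangle_n-\|\widehat{\boldsymbol\beta}-\mathbf b\|_n^2\le\|\mathbf b-\boldsymbol\beta\|_n^2+\|\Pi\varepsilon\|_n^2 .$$
Given the design, independence between subjects and the Cauchy–Schwarz inequality within subjects give $\mathrm E\langle u,\varepsilon\rangle_n^2\le C_0/n$ for each unit vector $u$. Also $\mathrm E\|\mathbf b-\boldsymbol\beta\|_n^2\le C_0^2\sum_j\|b_j-\beta_j\|^2$. ∎

The next three lemmas handle one constraint on one interval and serve only as tools. The first adapts the folding constructions of [1, 9] and the product construction of Bogomolov et al. [2].

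**Lemma A.1.** *For integers $d\ge0$, $\nu\ge2$ and $R\ge1$, there is a family $\Psi$ of at most $C(\nu R)^d$ nonnegative continuous functions on $[0,1]$, spanning at most $CR^d$ dimensions, with the following property. Every polynomial $P\ge0$ on $[0,1]$ of degree at most $d$ has $\tilde P\in\operatorname{cone}\Psi$ with $0\le P-\tilde P\le C\nu^{-2R}\|P\|$. Here $C$ depends only on $d$.*

*Proof.* Let $z(t)$ be the distance from $\nu t$ to $2\mathbb Z$, and put
$$K(t,a)=(t-a)^2-\nu^{-2}\{z(t)-z(a)\}^2\ge0 .$$
This is affine in $a$ between consecutive multiples of $1/\nu$. So $K(\cdot,a)$ is a convex combination of the functions $K(\cdot,j/\nu)$, $0\le j\le\nu$. These lie in the span of $t^2-\nu^{-2}z^2$, $t$, $z$ and $1$. Writing $z_l$ for the $l$th iterate of $z$,
$$(t-a)^2=\sum_{l=0}^{R-1}\nu^{-2l}K\big(z_l(t),z_l(a)\big)+\nu^{-2R}\{z_R(t)-z_R(a)\}^2.\tag{A.2}$$
Let $\Psi$ consist of the nonzero products of $d$ factors chosen from $t^2$, $t(1-t)$, $(1-t)^2$ and the $K(z_l(t),j/\nu)$ with $l<R$.

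Pairing conjugate roots and roots in $(0,1)$, write $P=c_P\prod_{i\le d}P_i$. Here each $P_i\ge0$ has degree at most two and maximum one, and compactness gives $c_P\le C\|P\|$. Either $P_i$ has nonnegative quadratic Bernstein coefficients, or $P_i'(0)<0<P_i'(1)$. In the second case $P_i=\alpha(t-a)^2+P_i(a)$ with $a\in(0,1)$ and $0<\alpha\le4$, and we drop the last term of (A.2). Each factor stays in $[0,1]$ and decreases by at most $4\nu^{-2R}$. The resulting product is $\tilde P$. ∎

**Lemma A.2.** *Let $s\ge1$ be an integer.*

*(a) If $g\in W^s(Q)$ is nonnegative on a compact interval $Q$, there is a polynomial $P$ of degree less than $s$ with $0\le P\le g$ and $\|g-P\|_{L^2(Q)}\le|Q|^s\|g^{(s)}\|_{L^2(Q)}$.*

*(b) On a fixed interval there are at most $CN$ bounded nonnegative functions whose cone contains, for every nonnegative $g\in W^s$, some $\tilde g\le g$ with $\|g-\tilde g\|\le CN^{-s}\|g\|_{W^s}$.*

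*Proof.* (a) We count zeros, as in the theory of Chebyshev systems [11]. Maximize $\int_QP$ over the compact set of polynomials of degree less than $s$ with $0\le P\le g$. Count the zeros of $\rho=g-P\in C^{s-1}$ with multiplicities $m_x$, capped at $s$.

Suppose the total is less than $s$. Then interior multiplicities are even, and $\omega(t)=\prod_x|t-x|^{m_x}$ is a polynomial on $Q$. The ratio $\rho/\omega$ extends to a positive continuous function. A small multiple of $\omega$ could then be added to $P$, a contradiction.

By Rolle's theorem, each of $\rho,\dots,\rho^{(s-1)}$ therefore vanishes somewhere. Apply $\|u\|_{L^2(Q)}\le|Q|\,\|u'\|_{L^2(Q)}$ to each of them.

(b) Rescale to $[0,1]$, assume $\|g\|_{W^s}=1$, and let $2^J\asymp N$. Apply (a) to $g$, then to the residual on each half, and continue to dyadic level $J$. This gives nonnegative piecewise polynomials $g_0,\dots,g_J$. The residual after level $j$ is nonnegative with norm at most $2^{-js}$, so $\|g_j\|\le C2^{-js}$.

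Apply Lemma A.1 to each piece of $g_j$, with $\nu=2$ and $R=s(J-j+1)$. The total error is at most
$$2^{-Js}+C\sum_j4^{-s(J-j)}2^{-js}\le C2^{-Js}.$$
The number of functions is at most $C\sum_j2^j(J-j+1)^{s}\le C2^J$. ∎

Below, $\Lambda$ denotes linear interpolation on a grid with $O(N)$ points and mesh at most $1/N$. On each grid interval, $\|\Lambda\rho-\rho\|\le CN^{-k}\|\rho^{(k)}\|$ for $k=1,2$.

**Lemma A.3.** *Let $E=(l,r)$ and $k\in\{1,2\}$. There are at most $CN$ probability measures on $[l,r]$, with bounded densities if $k=1$, such that the following holds. If $\|f\|_{W^q}\le1$ and $f^{(k)}\ge0$ on $E$, there is a continuous $w$ on $\mathbb R$, vanishing off $E$, such that $\|w\|\le CN^{-q}$ and $\hat\mu=f^{(k)}1_E+w^{(k)}$ is a nonnegative combination of these measures.*

*Proof.* Apply Lemma A.2(b) to $g=f^{(k)}$ with $s=q-k$. Choose $\rho$ with $\rho^{(k)}=g-\tilde g\ge0$, and put $w=\Lambda\rho-\rho$ on $E$. For $k=1$, $\hat\mu$ is $\tilde g$ plus the nonnegative step function $(\Lambda\rho)'$. For $k=2$, it is $\tilde g$ plus atoms at the grid points, including $l$ and $r$. The atoms are nonnegative because $\rho$ is convex. ∎

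The approximant $F=f+w$ has the same end values as $f$, and $\hat\mu$ has the same mass as $f^{(k)}1_E$. For $k=2$,
$$f'(l)\le F'(l+)\le F'(r-)\le f'(r).\tag{A.3}$$

On a cell that carries only a sign constraint, we approximate by Lemma A.2(b). On a cell without constraints, we use continuous piecewise polynomial interpolation of degree $q-1$, including the ends, with free coefficients. Each choice has $O(N)$ terms and error $O(N^{-q})$. Constant factors in the size of a sieve do not affect any stated order.

### B. Lower bounds for valleys

**Lemma B.1.** *Let $\mathcal K$ be the cone generated by $N$ continuous nonnegative convex functions on $[0,1]$. Then $\operatorname{dist}((\cdot-a)^2,\mathcal K)\ge(480N)^{-5/2}$ for all $a$ in a subset of $[0,1]$ of measure at least $1/2$.*

*Proof.* Split each generator at a minimizer into a nonnegative nondecreasing part and a nonnegative nonincreasing part. Let $V$ be the span of the nondecreasing parts, so that $\dim V\le N$.

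Put $\delta=1/(16N)$ and $\theta=\delta/30$. Call $a\in[\delta,1-\delta]$ *good* if some $g_a\in\mathcal K$ has error $h_a=g_a-(\cdot-a)^2$ with $\|h_a\|\le\theta^{5/2}$. The splitting gives $g_a=u_a+v_a$, with $u_a\in V$ nondecreasing, $v_a$ nonincreasing, and both nonnegative. Averaging $g_a$ over $[a,a+\theta]$ and over $[a-\theta,a]$ shows that
$$u_a(a)\le2\theta^2,\qquad v_a(a)\le2\theta^2 .$$
Therefore
$$u_a=(\cdot-a)_+^2+h_a1_{(a,1]}+w_a,\qquad w_a=u_a1_{[0,a]}-v_a1_{(a,1]},$$
where $w_a$ has total variation at most $8\theta^2$.

Take a maximal $2\delta$-separated set $a_1,\dots,a_M$ of good points. The function $\psi(x)=12(5x^3-3x)$ is orthogonal to quadratics on $[-1,1]$. It satisfies $|\psi|\le24$ there and $\int_0^1x^2\psi=1$. Define a linear map $\lambda$ into $\mathbb R^M$ by
$$\lambda_j(u)=\delta^{-3}\int_{a_j-\delta}^{a_j+\delta}\psi\Big(\frac{t-a_j}\delta\Big)u(t)\,dt .$$
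It sends $(\cdot-a_i)_+^2$ to the $i$th unit vector. The windows have disjoint interiors and $\int\psi=0$, so
$$|\lambda(h_a1_{(a,1]})|_2\le24\sqrt2\,(\theta/\delta)^{5/2},\qquad|\lambda(w_a)|_1\le384\,(\theta/\delta)^2 .$$
These bounds sum to less than $1/2$. Each of the $M$ coordinate unit vectors is thus within $1/2$ of $\lambda(V)$, and (A.1) gives $M\le4N/3$.

The good points have measure at most $4\delta M\le1/3$. The remaining points of $[\delta,1-\delta]$ have measure at least $7/8-1/3>1/2$. ∎

**Proof of Theorem 2.2.1(b) and the lower bound in (a).** By Proposition 2.1.1, the sieve has at most $N^{m+1}$ admissible generators. Apply Lemma B.1, rescaled to a closed interval inside $\mathcal I_1\cap\mathcal I_2$. The quadratics are admissible and have bounded Sobolev norms, which gives the lower bound in (a). The resulting sets of $a$ have measures bounded away from zero, so some $a$ belongs to infinitely many of them. ∎

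**Proof of Theorem 2.2.2(a).** Assume $\sigma=1$. Let $f$ and the cell $E=(l,r)$ be as in the definition of a valley. Choose $x_1<x_2$ in $E$ with $f'(x_1)<0<f'(x_2)$. Then $f(x_1),f(x_2)>0$, and $E$ carries only positivity and convexity. Fix a closed interval $U\subset(x_1,x_2)$.

By the preceding argument, it suffices to find a fixed $\epsilon>0$ and admissible functions $f_a$, $a\in U$, that are bounded in $W^q$ and equal $\epsilon(t-a)^2$ on $U$. We construct $f_a$ to the right of $a$. The left side is symmetric.

*Step 1: lowering $f$ to zero.* Let $y=\sup\{t\le1:f'>0\text{ on }[x_2,t]\}$. If $y=1$, put $\chi=1$. Otherwise $f'(y)=0$, so $f''<0$ on some closed interval inside $(x_2,y)$. In that case let $\chi$ decrease smoothly from $1$ to $0$ across this interval and be constant on either side. Put
$$\tilde f(t)=f(t)-\alpha\int_t^1\chi ,$$
with $\alpha>0$ chosen so that $\tilde f(x_2)=0$. At every point of $(x_2,1)$, the functions $\tilde f,\tilde f',\tilde f''$ have the same signs as $f,f',f''$. Hence $f_+=\tilde f1_{[x_2,1]}$ is admissible. On $E$, its second derivative is $f''1_{(x_2,r)}$ plus a positive atom at $x_2$.

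*Step 2: inserting the parabola.* Choose the following smooth nonnegative functions:

- $\chi_0$, equal to one on $U$ and supported in $(x_1,x_2)$;
- $\chi_\epsilon\le1$, equal to zero up to $x_2$ and to one beyond $x_2+\epsilon$;
- probability densities $\omega_-$ and $\omega_+$, compactly supported in $(\max U,x_2)$ and $(x_2,r)$.

On $[a,r)$ set $f_a(a)=f_a'(a)=0$ and
$$f_a''=2\epsilon\chi_0+\chi_\epsilon f''+\alpha_-\omega_-+\alpha_+\omega_+ .$$
Choose $\alpha_\pm$ so that $f_a''$ and $f_+''$ have the same mass and first moment on $(a,r)$. As $\epsilon\to0$, these weights converge, uniformly in $a$, to the positive weights that reproduce the two moments of the atom. Fix $\epsilon$ small enough that they are positive, here and on the left side.

Then $f_a$ is convex and nonnegative on $E$. It coincides with $f_+$ near $r$, and we continue it by $f_+$. Admissibility is a local property, so $f_a$ has all the required properties. ∎

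### C. Upper bounds for Section 2.2

**Proof of the upper bound in Theorem 2.2.1(a).** Cells outside $\mathcal I_2$ are treated separately, as in Section A, and all generators are extended by zero. On $\mathcal I_2$, take a grid containing the ends of $U=\mathcal I_1\cap\mathcal I_2$. We use the two-sided hinge representation familiar from convex hazard estimation [10].

Let $a$ minimize $f$ on $\bar U$. The tangent to $f$ at $a$ is nonnegative on $U$. Put $\tilde g=\min_Qf''$ on each closed grid interval $Q$ not containing $a$, and $\tilde g=0$ on the others. Define
$$G(t)=\int_a^t(t-x)\tilde g(x)\,dx,\qquad\rho=f-G,\qquad F=G+\Lambda\rho.\tag{C.1}$$
Then $G$ is a nonnegative combination of the admissible functions $\int_Q(t-x)_+dx$ and $\int_Q(x-t)_+dx$.

The function $\rho$ is convex and has the same tangent at $a$ as $f$. So $\Lambda\rho$ is convex and nonnegative on $U$. At a grid point minimizing it on $\bar U$, it has a supporting line that is nonnegative on $U$. It equals this line plus a nonnegative combination of left and right hinges at grid points. The lines that are nonnegative on $U$ have two generators, so $O(N)$ generators suffice.

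On intervals $Q$ not containing $a$, the error is at most $CN^{-3}\|f'''\|_{L^2(Q)}$. On the at most two others, it is at most $CN^{-5/2}\|f''\|_\infty$. ∎

**Proof of Theorem 2.2.1(c).** The idea is to let distant locations share one certificate of positivity. Fix a large integer $R$, on which constants may depend, and let $N$ be large. Take $\Psi$ from Lemma A.1 with $d=q-1$ and $\nu=\lceil N^{q/(2R)}\rceil$, normalized to consist of probability densities. Its relative error is $O(N^{-q})$ and its span has bounded dimension.

Use the uniform grid with $N$ intervals. A *window* $W$ is a union of three consecutive intervals, and $x_W$ is the increasing affine map taking $W$ to $[0,1]$. Choose $W$ to contain the minimizer $a$ of $f$, in its middle third unless $a$ lies in the first or last interval.

Apply Lemmas A.2(a) and A.1 to $f''$ on $W$ and on each other grid interval. This gives $0\le\tilde g\le f''$ with $\|f''-\tilde g\|\le CN^{2-q}$, so (C.1) has error $O(N^{-q})$. As before, all of $F$ except the contribution of $\tilde g1_W$ to $G$ lies in a fixed cone with $O(N|\Psi|)$ admissible generators.

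In the coordinate $x=x_W(t)$, the remaining contribution is
$$\Phi_0(x)=\int_{x_W(a)}^x(x-y)\tilde P(y)\,dy .$$
Here $\tilde P\in\operatorname{cone}\Psi$, extended by zero, approximates a nonnegative polynomial $P$ of degree at most $q-3$. We may assume $P\ne0$. Then $M=\int\tilde P\asymp\|P\|$ and $M\le C$.

Suppose first that $a$ is in the middle third. The mass of $\tilde P$ on either side of $x_W(a)$ is then at least $c_1M$ for a constant $c_1>0$. Consider the convex *templates*
$$\varphi(x)=\int_0^1(x-y)_+\psi(y)\,dy-\alpha_1x+\alpha_0,\qquad\psi\in\Psi,\ \ \alpha_1\in\{c_1,1-c_1\},\ \ \alpha_0\in\{0,2\}.$$
Their cone contains $\Phi_0+\theta M$ for every $\theta\in[0,1]$. They decrease on $(-\infty,0]$, increase on $[1,\infty)$, and satisfy
$$c_1|x|-1\le\varphi(x)\le|x|+2.\tag{C.2}$$

Let $V\subset C[0,1]$ be spanned by $1$, $\Psi$ and the templates. Its dimension $D$ is bounded. By Auerbach's lemma, $V$ has a basis $u_1,\dots,u_D$ with $\|u_j\|_\infty=1$ in which all coordinates are bounded by the sup norm. Put $\Psi^+=\Psi\cup\{1\pm u_j\}$. These functions are nonnegative, and their cone contains $u+\theta$ whenever $u\in V$ and $\theta\ge D\|u\|_\infty$.

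On $[0,1]$, $\Phi_0$ is uniformly within $CN^{-q}M$ of the nonnegative polynomial $\int_{x_W(a)}^x(x-y)P(y)\,dy$. By Lemma A.1, it is within a distance of the same order of $\operatorname{cone}\Psi$. So the restriction of $\Phi_0+C'N^{-q}M$ lies in $\operatorname{cone}\Psi^+$ for a suitable $C'$.

Choose an integer $\Delta$ with $c_1\Delta\ge4+1/c_1$. Divide the windows into $3\Delta$ classes, such that left ends within a class are at least $\Delta$ window lengths apart. For each class, allow the functions
$$\sum_{W,\varphi}c_{W,\varphi}\,\varphi(x_W(t)),\qquad c_{W,\varphi}\ge0,\tag{C.3}$$
subject to the condition that $\Phi=\sum_{W,\varphi}c_{W,\varphi}\varphi$ restricts to an element of $\operatorname{cone}\Psi^+$. This takes $D$ equations and $|\Psi^+|$ auxiliary coefficients. It implies $\Phi\ge0$ on $\mathbb R$.

The functions (C.3) are convex, and we claim that they are nonnegative. Fix $t$. If $|x_W(t)|\ge1/c_1$ for every $W$ in the class, each term is nonnegative by (C.2). Otherwise $|x_{W_0}(t)|<1/c_1$ for some $W_0$. For every other $W$ in the class,
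$$\varphi(x_W(t))\ge c_1\Delta-2\ge\varphi(x_{W_0}(t)).$$
So (C.3) is at least $\Phi(x_{W_0}(t))\ge0$.

To cover $a$ in the first or last interval, add two classes, each consisting of one end window, with templates having $\alpha_1\in\{0,1\}$. For these, nonnegativity follows directly from $\Phi\ge0$.

The sum of all these cones contains $F$ plus a constant of order $N^{-q}$. It has bounded excess and size $O(N^{1+q^2/(2R)})$. Taking $R$ large proves the claim. ∎

**Proof of Theorem 2.2.2(b).** Call a cell *affine* if every $f\in\mathcal F$ is affine on it.

Consider a non-affine cell $(l,r)$ carrying positivity and convexity. We claim that all $f\in\mathcal F$ are monotone there in one common direction. Take $f_1\in\mathcal F$ that is non-affine there, say nondecreasing. If some $f_2\in\mathcal F$ were nonincreasing and nonconstant there, a convex combination of the two would have $f'(l)+f'(r)=0$ and $f'(l)<f'(r)$. That would be a valley. Add the common monotonicity constraint to the list, and do likewise for the opposite sign. This does not change $\mathcal F$.

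On an affine cell, let $F$ be any affine function. On another cell whose highest-order constraint is $\sigma f^{(k)}\ge0$ with $k\ge1$, let $\sigma F^{(k)}$ range over the cone of Lemma A.3, with free constants of integration. Treat the remaining cells as in Section A. Impose these linear conditions:

1. On affine cells and cells with $k\ge1$, each sign constraint holds at both ends.
2. On affine cells and cells with $k=2$, each monotonicity constraint holds for both end slopes.
3. At a breakpoint inside an interval of order one or two, $F$ is continuous.
4. At a breakpoint inside an interval of order two, the jump of $F'$ has the prescribed sign.

Condition 2 gives monotonicity within cells. Condition 1 then gives each sign constraint $\sigma F\ge0$, because $\sigma F$ is monotone or concave on the cell. Conditions 3 and 4 extend the constraints across breakpoints. So $F$ is admissible, and the number of conditions is bounded in terms of the number of cells.

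For $f\in\mathcal F$, take $F=f$ on affine cells and the approximants of Section A elsewhere. Matching end values and (A.3) show that conditions 1–4 hold. Thus $e_{N,m_0}\le CN^{-q}$, and Proposition 2.1.1 gives the remaining claims. ∎

### D. Proofs for Section 2.3

The remaining lower bounds use a version of the fooling-set argument for nonnegative rank; see [6].

**Lemma D.1.** *Let $\lambda_u$ be a family of more than $N$ nonzero bounded linear functionals on $L^2$. Suppose each admissible $\phi$ has $\lambda_u(\phi)>0$ for at most one $u$. Then $e_N\ge\min_u\lambda_u(f_u)/\|\lambda_u\|$ for any choice of $f_u\in\mathcal F$.*

*Proof.* Some $\lambda_u$ is nonpositive on all $N$ generators, and hence on their cone. ∎

For small $\delta$, let $\omega_x$ be a smooth probability density supported in $[x-\delta,x+\delta]$. Let $\chi_x$ be a smooth $[0,1]$-valued function that equals one there and is supported in $[x-2\delta,x+2\delta]$. Both are translated and rescaled copies of fixed functions.

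**Proof of Theorem 2.3.1.** *Lower bound.* By Proposition 2.1.1, only linked lists need consideration. We may assume that $f^{(k)}=1_{(a,b)}$ is admissible, with $a,b$ in the block $B$.

At order $k+1$, the cell $E_1\ni a$ carries only the positive sign, and the cell $E_2\ni b$ only the negative sign. No cell from $E_1$ to $E_2$ carries $f^{(k)}\le0$. Choose disjoint closed intervals $U_1<V_1<V_2<U_2$ in $B$ such that $V_j\subset E_j$ and $U_j$ lies in an interval of order $k$, with sign $\sigma_j$. Let $H$ be their convex hull.

Let $x$ and $y$ range over grids of spacing $5\delta$ in the middle thirds of $V_1$ and $V_2$. Define $f_{xy}$ to vanish near zero and satisfy
$$f_{xy}^{(k+1)}=\alpha(\omega_x-\omega_y),\qquad\alpha=c\,\delta^{q-k-1/2}.$$
For small $c$, these functions belong to $\mathcal F$.

Let $B_+$ be the part of $B$ outside the negative intervals of order $k+1$, and $B_-$ the part outside the positive ones. These sets are disjoint and relatively closed. For admissible $\phi$, the derivative $\mu=\phi^{(k+1)}$ is a measure on $B$ that is nonnegative on $B_+$, nonpositive on $B_-$ and zero elsewhere.

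Choose a smooth $\tau$, compactly supported in $B$, with $\pm\tau\ge0$ on $B_\pm$ and $\pm\tau=1$ on $B_\pm\cap H$. Choose smooth probability densities $\zeta_j$ supported in $U_j$. Define
$$M_x=\int\chi_x\,d\mu,\qquad M'_y=-\int\chi_y\,d\mu,\qquad\Gamma=\int\tau\,d\mu,\qquad S_j=\sigma_j\int\zeta_j\phi^{(k)},$$
and put $D_{xy}=S_1+S_2+\Gamma-M_x-M'_y$. After integration by parts, these are linear functionals of $\phi\in L^2$ with norms at most $C\delta^{-k-1/2}$.

For admissible $\phi$, all of them are nonnegative and $\Gamma\ge|\mu|(H)$. Hence
$$M_{x'}\le D_{xy}\quad(x'\ne x),\qquad M'_{y'}\le D_{xy}\quad(y'\ne y).$$
The function $\theta(t)=\int_0^t(\zeta_1-\zeta_2)$ satisfies $\chi_x+\chi_y\le\theta\le1_H$ and $|\int\theta\,d\mu|\le S_1+S_2$. Therefore
$$|M_x-M'_y|\le S_1+S_2+\int(\theta-\chi_x-\chi_y)\,d|\mu|\le D_{xy}.$$

Put $\lambda_{xy}=M_x-2D_{xy}$. If $\lambda_{xy}(\phi)>0$, then both $M_x$ and $M'_y$ exceed $D_{xy}$. So $x$ and $y$ are the unique maximizers of $M$ and $M'$, and $\phi$ determines the pair. Finally, $\lambda_{xy}(f_{xy})=\alpha$. With $\delta$ a small multiple of $N^{-1/2}$, Lemma D.1 gives $e_N\ge c\delta^q\asymp N^{-q/2}$.

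*Upper bound.* Approximate $f\in\mathcal F$ on each cell as in Section A, according to the highest order carried. Take $F=f$ on cells that carry both signs of that order. If $k=1$, then $F$ is Lipschitz and constants are admissible. In either case it suffices to decompose $F^{(k)}$ into $k$th derivatives of admissible functions. Each cell outside the blocks contributes $O(N)$ of these, extended by zero.

Consider a block with cells $E_j=(b_{j-1},b_j)$, $1\le j\le J$. Call $v=(v_0,\dots,v_J)$ *feasible* if:

- $\sigma(v_j-v_{j-1})\ge0$ for each constraint of order $k+1$ and sign $\sigma$ on $E_j$;
- $\sigma v_{j-1}\ge0$ and $\sigma v_j\ge0$ for each constraint of order $k$ and sign $\sigma$ on $E_j$.

Given nondecreasing functions $H_j:E_j\to[0,1]$, let $g[v,H]$ equal $v_{j-1}+(v_j-v_{j-1})H_j$ on $E_j$ and zero off the block. For feasible $v$, this is the $k$th derivative of an admissible function. It is linear in $v$ and affine in each $H_j$, and it involves $H_j$ only if $v_j\ne v_{j-1}$.

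By Lemma A.3, $F^{(k)}=g[v,H]$ on the block. Here $v_j=f^{(k)}(b_j)$ is feasible, and each $H_j$ is a convex combination of $O(N)$ fixed distribution functions.

For $u>0$, split the sets $\{j:v_j>u\}$ and $\{j:v_j<-u\}$ into maximal runs of consecutive indices. Integrating over $u$ expresses $v$ as a nonnegative combination of feasible vectors $\sigma1_{[i,j]}$. Each has at most two nonzero increments. Thus $O(N^2)$ generators give the error $O(N^{-q})$, which proves $e_N\le CN^{-q/2}$.

Suppose now that the list is not linked and that $\sigma1_{[i,j]}$ is feasible with $0<i\le j<J$. Then $\sigma1_{(a,b)}$ is the $k$th derivative of an admissible function for $a\in E_i$ and $b\in E_{j+1}$. So there is no constraint of order $k$ on $E_1,\dots,E_i$, or none on $E_{j+1},\dots,E_J$. By symmetry assume the latter. Then
$$\sigma1_{[i,j]}=\sigma1_{[i,J]}+(-\sigma)1_{[j+1,J]}$$
is a sum of feasible vectors with one nonzero increment each. So $O(N)$ generators suffice. ∎

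**Proof of Corollary 2.3.2.** A linked list has at least three constraints, so Theorem 2.3.1 leaves only the pairs of orders zero and two. Disjoint intervals are handled separately by Section A. Up to sign, the remaining case is $f\le0$ on $\mathcal I_1$ and $f$ convex on $\mathcal I_2$, with overlap $(l,r)$.

Apply Lemma A.3 on the cells of $\mathcal I_2$. The resulting $F$ is convex there, with $F(l),F(r)\le0$. It is generated by $l-t$, $t-r$ and the double integrals of the $O(N)$ measures, normalized to vanish at $l$ and $r$. Extended by zero off $\mathcal I_2$, these are all admissible. The other cells are treated separately. ∎

### E. Proof of Theorem 2.4.1

An admissible $f$ is affine on $(j-1/4,j+1/4)$ and vanishes at $j$, for $j=0,\dots,\kappa$. It is therefore determined linearly by the nonnegative measures $\mu_j=(-1)^jf''$ on $Q_j=[j-3/4,j-1/4]$, $1\le j\le\kappa$. Conversely, nonnegative measures on the $Q_j$ define an admissible function exactly when the slopes agree at the interior zeros:
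$$\int(x-j+1)\,d\mu_j(x)=\int(j+1-x)\,d\mu_{j+1}(x),\qquad1\le j<\kappa.\tag{E.1}$$
Both integrands lie in $[1/4,3/4]$. So the masses $\Gamma_j=\mu_j(Q_j)$ satisfy $3^{-\kappa}\Gamma_1\le\Gamma_j\le3^\kappa\Gamma_1$.

*Lower bound.* Let $x=(x_1,\dots,x_\kappa)$, where $x_j$ ranges over a grid of spacing $5\delta$ in the middle third of $Q_j$. Define $f_x$ by $\mu_j=\alpha_j\omega_{x_j}$, where $\alpha_1=c\delta^{q-3/2}$ and the other weights are determined by (E.1). Then $f_x\in\mathcal F$ for small $c$. Put
$$\lambda_x=\Gamma_1-2\cdot3^\kappa\sum_j\Big(\Gamma_j-\int\chi_{x_j}\,d\mu_j\Big).$$
Compute $\Gamma_j$ by testing $(-1)^jf''$ against a fixed smooth function that equals one on $Q_j$ and is supported in $(j-1,j)$. Then $\lambda_x$ is a functional on $L^2$ with $\|\lambda_x\|\le C\delta^{-3/2}$ and $\lambda_x(f_x)=\alpha_1$.

If $\lambda_x(\phi)>0$ for an admissible $\phi$, then $\int\chi_{x_j}d\mu_j>\Gamma_j/2$ for every $j$. The cutoffs have disjoint supports, so this determines $x$. With $\delta$ a small multiple of $N^{-1/\kappa}$, Lemma D.1 gives $e_N\ge cN^{-q/\kappa}$. Proposition 2.1.1 then gives the bound for every $m$.

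*Upper bound.* Apply Lemma A.3 to $(-1)^jf$ on each $Q_j$. The approximant has error $O(N^{-q})$ and equals $f$ off the $Q_j$, so it satisfies (E.1). It lies in a sieve of size $O(N)$ whose side conditions are the $\kappa-1$ equations (E.1).

If $\kappa=r(m+1)$, divide the arches into $m+1$ groups of $r$ consecutive arches. Within each group, eliminate the $r-1$ internal equations by passing to extreme rays, as in Proposition 2.1.1. The same sieve now has size $O(N^r)$ and excess $m$. Hence $e_{N,m}\le CN^{-q/r}$. The last assertion follows from the case $r=1$, the lower bound, and Proposition 2.1.1. ∎

## References

1. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
2. Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich. Small extended formulations for cyclic polytopes. arXiv:1401.8138.
3. C. de Boor and J. W. Daniel. Splines with nonnegative B-spline coefficients. *Math. Comp.* 28, 1974.
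4. R. DeVore, G. Petrova, J. W. Siegel and P. Wojtaszczyk. Constrained Kolmogorov widths. arXiv:2606.28587.
5. M. Durbán, V. Guerrero and C. Molero-Río. A conic optimization framework for shape-constrained functional regression analysis. arXiv:2611.20825.
6. S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.* 313, 2013.
7. R. Ghosal, S. Ghosh, J. Urbanek, J. A. Schrack and V. Zipunnikov. Shape-constrained estimation in functional regression with Bernstein polynomials. arXiv:2209.04476.
8. K. Han, Y. Park and S.-Y. Kim. Statistical inference for partially shape-constrained function-on-scalar linear regression models. arXiv:2407.00859.
9. P. Hrubeš. On the nonnegative rank of distance matrices. *Inform. Process. Lett.* 112, 2012.
10. H. K. Jankowski and J. A. Wellner. Nonparametric estimation of a convex bathtub-shaped hazard function. *Bernoulli* 15, 2009.
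11. S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.
12. V. N. Konovalov and D. Leviatan. Shape preserving widths of Sobolev-type classes of s-monotone functions on a finite interval. *Israel J. Math.* 133, 2003.
13. T. M. Lebair and J. Shen. A two stage k-monotone B-spline regression estimator: uniform Lipschitz property and optimal convergence rate. *Electron. J. Stat.* 12, 2018.
14. M. C. Meyer. Inference using shape-restricted regression splines. *Ann. Appl. Stat.* 2, 2008.
15. D. Papp and F. Alizadeh. Shape-constrained estimation using nonnegative splines. *J. Comput. Graph. Statist.* 23, 2014.
16. A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
17. J. O. Ramsay. Monotone regression splines in action. *Statist. Sci.* 3, 1988.
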